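\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\im}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Integer}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\band}{\mathcal{B}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{hyp}{Max-SAT hypothesis}
\newtheorem{remark}{Remark}

\title{Sparse recovery of the inner product landscape for conditionally optimal rigid image alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

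\begin{document}
\maketitle

\begin{abstract}
Rigid alignment asks for the shift and rotation that maximize the inner product of two $n\times n$ images.
When shifts may be comparable to the image size, exhaustive search with fast Fourier transforms (FFTs) costs $\bigO(n^3\log n)$.
We give a randomized algorithm that, for arbitrary images supported in a disk, finds the global maximum to within $\epsilon$ times the product of their norms in $\softO(n^2/\epsilon^2)$ operations.
We also prove a matching conditional lower bound.
It assumes that Max-SAT, with $N$ variables and polynomially many clauses of unrestricted width, has no randomized $\bigO(2^{(1-\eta)N})$ algorithm for any fixed $\eta>0$.
Under this hypothesis, for $\epsilon=n^{-a}$ with $a>0$, the optimal exponent of $n$ is exactly $\min(2+2a,3)$.
For projection matching in electron cryomicroscopy and for 3D volume alignment, the algorithm costs $\softO(n^3/\epsilon^2)$ and $\softO(n^4/\epsilon^2)$.
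Under the same hypothesis, the exhaustive exponents $5$ and $6$ of these problems cannot be lowered once $\epsilon\le 1/n$.
In all three problems this identifies, conditionally, the power of $n$ at which exhaustive search becomes optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the computing time in electron cryomicroscopy (cryo-EM) goes into deciding how one array should be rotated and shifted to match another \cite{Scheres,Punjani}.
The task comes in three forms.
One may align two images, match an image to the projections of a volume, or align two volumes.
The unknown \emph{pose} has $3$, $5$ or $6$ parameters, and its quality is usually measured by an inner product.

As a function of the pose, this inner product can have very many local maxima.
Rangan, Spivak, And\'en and Barnett \cite{FTK} describe the resulting choice: exhaustive methods are reliable but expensive, while optimization-based methods are cheap but may return the wrong maximum.
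We ask whether this choice is forced.
How much work is needed to find a globally optimal pose, to a given accuracy, with no smoothness or noise model for the data?

\paragraph{Exhaustive methods.}
For each rotation on a grid, one FFT gives the inner products at all shifts \cite{Joyeux,Katchalski}.
With $n$ pixels per side, this costs $n^3$, $n^5$ and $n^6$ operations for the three problems, up to logarithms.
The factorization of the translation kernel (FTK) of \cite{FTK} is faster for images when the shifts are at most $2W$ pixels and $W$ is small.
Its leading cost is $\bigO(n^2(W+\log(1/\epsilon))^2)$ at accuracy $\epsilon$.
Data-dependent compression can give further savings \cite{Rangan,Giammar}.
Any method that tabulates the inner product at every pose must still pay for the size of the table.

\paragraph{Optimization-based methods.}
Frequency marching \cite{Barnett} and branch and bound \cite{Punjani,Nasihatkon} use low frequencies to discard most poses.
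Kruse \emph{et al.}\ \cite{Kruse} prove that a marched Newton method finds a near-optimal rotation, provided that the high frequencies perturb the landscape by less than a gap present at low frequency.
Fourier--Mellin methods \cite{Reddy} obtain the rotation from the power spectra, which must then be sufficiently anisotropic.
Korman, Reichman and Tsur \cite{Korman} treat arbitrary images under a different distance, but minimize the number of pixels read rather than the running time.
None of these results improves the exhaustive exponent for arbitrary data.
Conditional lower bounds have been proved for matching point sets and polygons \cite{Bringmann,Kunnemann}.
We know of no published one for the inner product of pixel arrays over rigid motions.

\paragraph{Our approach.}
We measure error relative to the product of the norms of the two arrays, so that $\epsilon$ is an additive error in the normalized correlation.
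Table~\ref{tab:main} lists the results.

Theorem~\ref{t:upper} is an unconditional randomized algorithm.
It uses the fact that the landscape has limited total energy, so that most of its values are small.
A voting step estimates how this energy is divided among the rotations.
Each rotation then receives a sparse Fourier transform over the shifts, with a budget proportional to its share.
The output approximates the entire landscape uniformly.
For images, the cost is nearly linear in the number of pixels at any fixed accuracy, whatever the range of shifts.

Theorem~\ref{t:lower} is a reduction in the other direction.
It turns a Boolean formula into a pair of arrays whose best pose encodes an optimal assignment.
The number of assignments is essentially the number of poses in play, so no power of $n$ is lost.
The reduction itself needs no hypothesis.
To read it as a lower bound we use the following one.
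Max-SAT is the problem of finding the largest number of clauses of a formula in conjunctive normal form that can be satisfied together.

\begin{hyp}
For every $\eta>0$ there is a $c$ such that no bounded-error randomized algorithm solves Max-SAT with $N$ variables and $N^c$ clauses, of unrestricted width, in time $\bigO(2^{(1-\eta)N})$.
\end{hyp}

The choice of hypothesis matters, because several standard ones fell in 2026.
These include the 3SUM and APSP hypotheses \cite{AVW} and the hardness of Max-$k$-SAT for each fixed $k$ \cite{Fischer,ALPPW}.
A refutation of the exponential time hypothesis has also been announced; see \cite{ALPPW,Kundu}.
The new satisfiability algorithms concern bounded clause width, and the savings for Max-$k$-SAT depend on $k$.
As far as we know, the hypothesis above remains open.
It follows from the same statement for plain satisfiability of unrestricted width, variants of which are discussed in \cite{Kundu}.
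It also follows if the best possible savings for Max-$k$-SAT tend to zero as $k$ grows.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c|c}
Problem & Exhaustive & Theorem~\ref{t:upper} & Theorem~\ref{t:lower} & Threshold $\epsilon_*$\\
\hline
Image to image & $n^3$ & $n^2/\epsilon^2$ & $\min(n^2/\epsilon^2,\,n^3)$ & $n^{-1/2}$\\
Image to volume & $n^5$ & $n^3/\epsilon^2$ & $\min(n^2/\epsilon^3,\,n^5)$ & $n^{-1}$\\
Volume to volume & $n^6$ & $n^4/\epsilon^2$ & $\min(n^3/\epsilon^3,\,n^6)$ & $n^{-1}$\\
\hline
\end{tabular}
\caption{Worst-case cost of alignment with shifts comparable to the image size, for $\epsilon=n^{-a}$ with fixed $a>0$.
Upper bounds omit logarithms.
Lower bounds omit factors $n^{o(1)}$ and assume the Max-SAT hypothesis.
The lower bound in the middle row requires $a>1/3$, where it exceeds the input size.
In each row both bounds reach the exhaustive cost at $\epsilon=\epsilon_*$.}
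\label{tab:main}
\end{table}

Several ingredients are borrowed.
The sparse Fourier transform goes back to Goldreich and Levin \cite{GL}, was made nearly linear in the sparsity in \cite{GMS,HIKP}, and has been used to find one-dimensional shifts \cite{Andoni}.
The voting step is a randomized form of the power spectrum correlation of \cite{Reddy}, used here to allocate work.
Encoding assignments by residues modulo primes is due to Plaisted \cite{Plaisted}, and approximating a clause by a Chebyshev polynomial follows Nisan and Szegedy \cite{NS}.
The main new step in the reduction is to read all the variables of a monomial from the position of a single moving point.

Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:multi} splits the landscape into scales.
The algorithm is in Section~\ref{sec:fast} and the reduction in Section~\ref{sec:lower}.
Section~\ref{sec:ext} treats noisy images, collections of images, and Bayesian integrals.

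\section{Problem setup and Fourier access}
\label{sec:setup}

We treat the three problems together.
The template $A$ lives in $\Real^d$ and the image $B$ in $\Real^q$, where $(d,q)$ is $(2,2)$, $(3,2)$ or $(3,3)$.
Put
\begin{equation}
r:=d(d-1)/2,\qquad p:=q+r,\qquad \epsilon_*:=n^{-(d-1)/2}.
\end{equation}
Thus $r$ is the dimension of $\SO(d)$, and $p\in\{3,5,6\}$ is the number of pose parameters.

Our conventions follow \cite{FTK}.
Let $n$ be even, let $\Delta x=2/n$ be the pixel spacing, and let $K=\pi n/2$ be the Nyquist frequency.
Write $\Omega_\rho$ for the open ball of radius $\rho$ about the origin.
The template is any real array on $\Delta x\,\Integer^d\cap\Omega_1$, with
\begin{equation}
\hat A(k):=(\Delta x)^d\sum_x A(x)\eu^{-\im k\cdot x},\qquad
\|A\|^2:=(\Delta x)^d\sum_x A(x)^2 .
\end{equation}
The same definitions apply to $B$, with $q$ in place of $d$.

A pose is a pair $g=(\delta,R)\in\Real^q\times\SO(d)$.
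It acts by $g(x):=\Pi Rx+\delta$, where $\Pi$ keeps the first $q$ coordinates.
We regard $\Real^q$ as a subspace of $\Real^d$.
The \emph{landscape} is the real function
\begin{equation}
\label{eq:X}
\X(g):=\frac1{(2\pi)^q}\int_{\Omega_K\subset\Real^q}\hat B(k)\,\hat A(R^Tk)^*\,\eu^{\im k\cdot\delta}\,dk ,
\end{equation}
which is the bandlimited form of $\int A(x)B(g(x))\,dx$.
For images it is the inner product of \cite{FTK}, up to a constant factor and the order in which shift and rotation are applied.

Given $0<D\le2$, a pose is \emph{admissible} if $|\delta|\le D$.
In the notation of \cite{FTK}, $W=nD/4$.
The problem of \emph{$\epsilon$-alignment} is to return an admissible $g$ with
\begin{equation}
\X(g)\ \ge\ \max_{g'\ \mathrm{admissible}}\X(g')-\epsilon\|A\|\|B\| .
\end{equation}

We assume throughout that $n^{-c}\le\epsilon\le1$ for some fixed $c$.
The symbol $\softO$ hides powers of $\log n$, and $C$ denotes a constant that may change from line to line.
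A quantity is \emph{negligible} if it can be made smaller than any fixed power of $1/n$ by adjusting constants.

\begin{remark}[Model of computation]
Inputs and outputs have $\bigO(\log n)$ bits per number, and we count operations on numbers of $\softO(1)$ bits.
The proofs are written with exact reals.
Rounding causes negligible errors, since the decisions that affect correctness all have a margin.
The functions sampled in Lemma~\ref{l:sparse} are only piecewise smooth, but a random sample has negligible probability of falling within rounding distance of a jump.
\end{remark}

\subsection{Evaluating and bounding the Fourier transform}

We need fast access to $\hat A$ at arbitrary points, together with a local bound on its size.
The Taylor series version of the nonuniform FFT \cite{Anderson} provides both.
For $j\in\Integer^d$ let $Q_j:=\pi j+[-\pi/2,\pi/2)^d$.
The cubes with $|j|_\infty\le n/2$ cover $\Omega_K$.

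\begin{lem}
\label{l:access}
Let $\|A\|=1$.
In $\softO(n^d)$ operations one can construct a function $\tilde A$ and a probability vector $(\alpha_j)_{|j|_\infty\le n/2}$ with the following properties.
The difference $\tilde A-\hat A$ is uniformly negligible, each value of $\tilde A$ costs $\softO(1)$ operations, and $|\tilde A(k)|^2\le C\alpha_j$ for $k\in Q_j$.
\end{lem}

\begin{proof}
For a multi-index $\nu$ let $A_\nu(j):=\widehat{x^\nu A}(\pi j)$.
This array is $n$-periodic in each index and is computed by one FFT.
By Parseval's identity, the sum of $|A_\nu(j)|^2$ over a period is $2^d\|x^\nu A\|^2\le2^d$.
On $Q_j$ define
\[
\tilde A(\pi j+s):=\sum_{|\nu|\le C\log n}\frac{(-\im s)^\nu}{\nu!}A_\nu(j).
\]
The full series equals $\hat A(\pi j+s)$, and its tail is negligible.
The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:majorant}
|\tilde A(\pi j+s)|^2\le \eu^{\pi d/2}\sum_{|\nu|\le C\log n}\frac{(\pi/2)^{|\nu|}}{\nu!}|A_\nu(j)|^2 .
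\end{equation}
The sum of the right side over $|j|_\infty\le n/2$ lies between two positive constants.
Normalizing the right side gives $\alpha_j$.
\end{proof}

We write $\tilde B$ and $(\beta_{j'})$ for the corresponding objects built from $B$.
In Sections~\ref{sec:multi} and~\ref{sec:fast} we assume $\|A\|=\|B\|=1$.

\section{Multiscale decomposition of the landscape}
\label{sec:multi}

Here we reduce the uniform approximation of $\X$ to the estimation of Fourier coefficients.

Let $J_1,\dots,J_r$ be a basis of the skew-symmetric matrices, and put
\[
R(\theta):=R_0\exp\Bigl(c_0\sum_i\theta_iJ_i\Bigr),\qquad\theta\in[0,1]^r .
\]
For a small constant $c_0$, this map is a diffeomorphism from a neighborhood of the cube onto its image.
In particular, Haar measure on the image is comparable to Lebesgue measure in $\theta$.
A constant number of choices of $R_0$ cover $\SO(d)$.
We treat each one separately, and regard $\X$ as a function of $(\delta,\theta)\in[-2,2]^q\times[0,1]^r$.

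Let $L:=\lceil\log_2K\rceil$.
Split $\Omega_K$ into the bands $\band_0:=\Omega_1$ and $\band_\ell:=(\Omega_{2^\ell}\setminus\Omega_{2^{\ell-1}})\cap\Omega_K$ for $1\le\ell\le L$.
Restricting the integral \eqref{eq:X} to $\band_\ell$ defines $\X_\ell$, and $\X=\sum_\ell\X_\ell$.

\subsection{Interpolation on cells}

A \emph{cell} of level $\ell$ is a dyadic cube of side $2^{-\ell}$ in the coordinates $(\delta,\theta)$.
Its projection to the $\theta$ coordinates is a \emph{rotation cell}.
We have
\[
\X_\ell(\delta,\theta)=\frac{(\Delta x)^d}{(2\pi)^q}\sum_xA(x)\int_{\band_\ell}\hat B(k)\,\eu^{\im k\cdot(\Pi R(\theta)x+\delta)}\,dk ,
\]
which is an entire function of $(\delta,\theta)$.
If each coordinate is within complex distance $2^{-\ell}$ of its real range, the phase has bounded imaginary part, so $|\X_\ell|\le n^{C}$.

We use two standard facts \cite[Theorems 8.2 and 15.2]{Trefethen}.
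If a function is analytic and bounded by $1$ in the Bernstein ellipse of parameter $2$, its Chebyshev interpolant of degree $m$ has error at most $4\cdot2^{-m}$.
The Lebesgue constant of this interpolation is $\bigO(\log m)$.
Apply these facts one variable at a time, with $C\log n$ nodes per axis in each cell of level $\ell$.
The interpolant of $\X_\ell$ has negligible error, and the Lebesgue constant is $\mathcal L=\softO(1)$.

Suppose that we know each $\X_\ell$ at all of its nodes to within
\begin{equation}
\tau:=\frac{\epsilon}{8\mathcal L(L+1)}
\end{equation}
plus a negligible amount.
Then the sum $\tilde\X$ of the interpolants of these estimates satisfies
\begin{equation}
\label{eq:uniform}
|\tilde\X-\X|\le\epsilon/4\quad\text{everywhere.}
\end{equation}
We will use the estimate zero at most nodes, and will never visit those nodes.

\subsection{Node values as Fourier coefficients}

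Fix a level $\ell$, a rotation cell $I$, and one of the $\softO(1)$ positions of a node within a cell.
This fixes a rotation $R$, while the shift runs over $\delta=\delta_0+2^{-\ell}\xi$ with $\xi\in\Integer^q$ and $|\xi|_\infty\le 7n$.
Substitute $k=2\pi2^\ell y$, with $y$ in the torus $\mathbb T^q=[-1/2,1/2)^q$, and set
\begin{equation}
\label{eq:f}
f(y):=2^{\ell q}\,\mathbf 1_{\band_\ell}(k)\,\tilde B(k)\,\tilde A(R^Tk)^*\,\eu^{\im k\cdot\delta_0}.
\end{equation}
Up to a negligible error, the node values are the coefficients
\begin{equation}
f_\xi:=\int_{\mathbb T^q}f(y)\,\eu^{2\pi\im\xi\cdot y}\,dy .
\end{equation}
Each value of $f$ costs $\softO(1)$ operations, and
\begin{equation}
\label{eq:energy}
\|f\|_2^2=\Bigl(\frac{2^\ell}{2\pi}\Bigr)^q\int_{\band_\ell}|\tilde B(k)|^2\,|\tilde A(R^Tk)|^2\,dk .
\end{equation}

\section{Fast computation of the large inner products}
\label{sec:fast}

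At most $\|f\|_2^2/\tau^2$ of the coefficients $f_\xi$ exceed $\tau$ in modulus.
We first bound this ratio for all rotation cells at once.
We then recover the large coefficients at a cost proportional to the bound.

\subsection{Voting for rotations}

Fix $\ell$, and let $R_I$ be the rotation at the center of the rotation cell $I$.
A pair $(j,j')\in\Integer^d\times\Integer^q$ \emph{votes for} $I$ if
\begin{equation}
\label{eq:vote}
2^{\ell-1}-3\le\pi|j'|\le2^\ell+3\qquad\text{and}\qquad|R_I^Tj'-j|\le C_1 .
\end{equation}
Suppose that $R$ belongs to $I$, that $k\in\band_\ell\cap Q_{j'}$, and that $R^Tk\in Q_j$.
The cubes have circumradius less than $3$, and $|R^Tk-R_I^Tk|\le C$.
Hence $(j,j')$ votes for $I$, if the constant $C_1$ is large enough.
Lemma~\ref{l:access} and \eqref{eq:energy} now give
\begin{equation}
\label{eq:wI}
\|f\|_2^2\le C2^{\ell q}\,\omega_I,\qquad
\omega_I:=\sum_{(j,j')\text{ votes for }I}\alpha_j\beta_{j'} ,
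\end{equation}
for every function \eqref{eq:f} attached to $I$.

\begin{lem}
\label{l:vote}
For each $\ell$ one can compute numbers $H_I\ge1$ such that, except with negligible probability, $\|f\|_2^2\le H_I\tau^2$ for all $I$ and all $f$ attached to $I$.
The cost, and the sum $\sum_IH_I$, are always $\softO(2^{\ell(p-d+1)}/\tau^2)$.
\end{lem}

\begin{proof}
We first show that the cells for which a given pair votes can be listed in $\softO(2^{\ell(r-d+1)})$ operations.
This is trivial for $\ell<4$.
Otherwise we may assume the first condition in \eqref{eq:vote}, so that $|j'|$ is comparable to $2^\ell$.
Descend the dyadic tree of $[0,1]^r$.
At depth $i$, keep the cubes whose central rotation $R$ satisfies $|R^Tj'-j|\le C_22^{\ell-i}$.
For $C_2$ large, this keeps every ancestor of a cell that receives the vote.

For every rotation $R$ in a kept cube, $R^Tj'$ lies in the ball of radius $C2^{\ell-i}$ about $j$.
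Under Haar measure, $R^Tj'$ is uniform on the sphere of radius $|j'|$ in $\Real^d$.
These rotations therefore have measure $\bigO(2^{-i(d-1)})$.
Each cube has measure at least $2^{-ir}/C$, so $\bigO(2^{i(r-d+1)})$ cubes are kept at depth $i$.
This proves the listing bound.

Now draw $m_\ell:=\lceil2^{\ell q}/\tau^2\rceil$ independent pairs from the product distribution $\alpha_j\beta_{j'}$, and let $V_I$ count the votes for $I$.
The cost and $\sum_IV_I$ are $\softO(m_\ell2^{\ell(r-d+1)})$.
The count $V_I$ is binomial with mean $m_\ell\omega_I$, and falls below half its mean with probability at most $\exp(-m_\ell\omega_I/8)$.
Thus, except with negligible probability, $m_\ell\omega_I\le2V_I+C\log n$ for all $I$.
By \eqref{eq:wI} we may take $H_I:=C(V_I+\log n)$.
There are $2^{\ell r}$ rotation cells, and $r\le p-d+1$, so the stated bounds follow.
\end{proof}

\subsection{Sparse Fourier transform over shifts}

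The next lemma is a version of known sparse Fourier algorithms \cite{GL,GMS,HIKP}.
We include a proof because we need it on the continuous torus.

\begin{lem}
\label{l:sparse}
Given $\tau>0$, $1\le H\le n^C$, and access to the values of $f\in L^2(\mathbb T^q)$, one can compute in $\softO(H)$ operations a list of $\softO(H)$ indices $\xi$ with estimates $\tilde f_\xi$.
Put $\tilde f_\xi=0$ off the list.
If $\|f\|_2^2\le H\tau^2$ then, except with negligible probability, $|\tilde f_\xi-f_\xi|\le\tau$ for all $|\xi|_\infty\le7n$.
\end{lem}

\begin{proof}
Let $U$ be the least power of two above $C_3H\log n$.
Draw $y_0$ and $h$ independently and uniformly from $\mathbb T^q$.
Use the $\bigO(\log n)$ offsets $s=0$ and $s=2^{-m}e_i$, where $1\le i\le q$ and $1\le m\le\lceil\log_2(16n)\rceil$.
For each offset, one FFT gives
\[
Y_s(\phi):=\frac1U\sum_{t=0}^{U-1}f(y_0+s+th)\,\eu^{2\pi\im t\phi}
\]
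at the $2U$ equispaced points $\phi\in\Real/\Integer$.
With $\mathcal D(x):=U^{-1}\sum_{t=0}^{U-1}\eu^{2\pi\im tx}$, the Fourier series of $f$ gives
\[
Y_s(\phi)=\sum_{\xi'}f_{\xi'}\,\eu^{-2\pi\im\xi'\cdot(y_0+s)}\,\mathcal D(\phi-\xi'\cdot h).
\]

Fix $\xi$, and let $\phi_\xi$ be the grid point nearest to $\xi\cdot h$ modulo $1$.
The two differ by at most $1/(4U)$, so $|\mathcal D(\phi_\xi-\xi\cdot h)|\ge0.9$.
Call the sum of the terms of $Y_s(\phi_\xi)$ with $\xi'\ne\xi$ the remainder.
For such $\xi'$, the number $(\xi-\xi')\cdot h$ is uniform modulo $1$.
Since $|\mathcal D(x)|\le\min(1,(2U\dist(x,\Integer))^{-1})$, we have
\[
\mathbb E\,|\mathcal D(\phi_\xi-\xi'\cdot h)|^2\le\int_0^1\sup_{|\rho|\le1/U}|\mathcal D(x+\rho)|^2\,dx\le C/U .
\]
By Parseval's identity in $y_0$, the remainder has mean square at most $CH\tau^2/U$.
For $C_3$ large, Markov's inequality shows that, with probability at least $3/4$, the remainders for all offsets are at most $\tau/10$.
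This event has two consequences.

First, $\eu^{2\pi\im\xi\cdot y_0}Y_0(\phi_\xi)/\mathcal D(\phi_\xi-\xi\cdot h)$ is within $\tau/9$ of $f_\xi$.

Second, suppose that $|f_\xi|\ge\tau$.
For $s=2^{-m}e_i$, the argument of $Y_s(\phi_\xi)/Y_0(\phi_\xi)$ is within $2\arcsin(1/9)<\pi/4$ of $-2\pi\xi_i/2^m$.
Given $\xi_i$ modulo $2^{m-1}$, the two possibilities modulo $2^m$ give angles that differ by $\pi$.
So the ratios determine $\xi$ bit by bit.
Running this decoding at all $2U$ grid points produces a list of candidates that contains $\xi$.

Repeat the experiment $C\log n$ times and merge the lists.
Estimate each candidate by the medians of the real and imaginary parts of its estimates from all the repetitions.
For a fixed $\xi$, the probability that it is large but unlisted, or that its median estimate errs by more than $\tau$, is negligible.
A union bound over $|\xi|_\infty\le7n$ finishes the proof.
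\end{proof}

\subsection{Proposed method}

For $\epsilon\ge\epsilon_*$ the algorithm is as follows.
\begin{description}
\item[{[Step 1]}] Build $\tilde A$, $\tilde B$, $\alpha$ and $\beta$ by Lemma~\ref{l:access}.
\item[{[Step 2]}] At each level, compute the budgets $H_I$ by Lemma~\ref{l:vote}.
\item[{[Step 3]}] Apply Lemma~\ref{l:sparse}, with $H=H_I$, to every function \eqref{eq:f}. Interpolate the real parts of the estimates to obtain $\tilde\X$.
\item[{[Step 4]}] Maximize $\tilde\X$ over the admissible poses.
\end{description}

\begin{thm}
\label{t:upper}
In each of the three cases $(d,q)$, for all $A$ and $B$, all $0<D\le2$ and all $n^{-c}\le\epsilon\le1$, the $\epsilon$-alignment problem can be solved with probability at least $1-1/n$ in
\begin{equation}
\softO\bigl(\min(n^{p-d+1}/\epsilon^2,\ n^p)\bigr)=\softO\bigl(n^p\min((\epsilon_*/\epsilon)^2,\ 1)\bigr)
\end{equation}
operations.
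On the same event, the algorithm yields a function that is within $\epsilon\|A\|\|B\|$ of $\X$ at every admissible pose and costs $\softO(1)$ operations to evaluate.
\end{thm}

\begin{proof}
Let $\epsilon\ge\epsilon_*$.
In all three cases $d\le p-d+1$.
By the three lemmas, Steps 1--3 cost $\softO(n^{p-d+1}/\epsilon^2)$ and give \eqref{eq:uniform}, except with negligible probability.
The same bound holds for the number of \emph{active} cells, meaning those with a nonzero estimate.
Evaluating $\tilde\X$ takes one lookup and one polynomial evaluation per level.

For Step 4, subdivide exactly those cells that strictly contain an active cell.
This partitions the domain into $\softO(n^{p-d+1}/\epsilon^2)$ cubes.
On each cube, $\tilde\X$ is a single polynomial of degree $\bigO(\log n)$ in $p$ variables.
In a fixed number of variables, a maximizer of a polynomial on a compact set defined by $\bigO(1)$ polynomial inequalities can be approximated in time polynomial in the degrees, the coefficient lengths and the number of digits requested \cite{Renegar}.
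So we can maximize over the admissible part of each cube, to within $\epsilon/4$, in $\softO(1)$ operations.
By \eqref{eq:uniform}, the best pose found is within $3\epsilon/4$ of optimal.

For $\epsilon<\epsilon_*$ we use the usual exhaustive method, with the single band $\Omega_K$ and all cells of level $L$.
The sharp cutoff in \eqref{eq:X} is handled by kernel truncation, as in \cite{Vico}.
The integrand is a combination of plane waves $\eu^{\im k\cdot x}$ with $|x|<6$.
Multiply the explicit Bessel kernel $\int_{\Omega_K}\eu^{\im k\cdot x}dk$ by a smooth cutoff equal to $1$ on $\Omega_6$ and supported in $\Omega_7$, and expand the product in a Fourier series of period $16$.
Its coefficients are exact quadrature weights for \eqref{eq:X} on the grid $(\pi/8)\Integer^q$.
Those outside $\Omega_{2K}$ have negligible total size, and one FFT computes the rest.
A further FFT for each rotation cell and node position gives all the node values in $\softO(n^p)$ operations.
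Step 4 is unchanged.
\end{proof}

\section{Lower bound}
\label{sec:lower}

We now show that a faster alignment algorithm would give a faster algorithm for Max-SAT.
The statement also covers restricted shifts, with $W$ of order $n^b$.

\begin{thm}
\label{t:lower}
Fix one of the three cases $(d,q)$, and fix $a>0$ and $0<b\le1$.
Let $\epsilon=n^{-a}$ and $n^{b-1}\le D\le2$.
Put
\begin{equation}
\label{eq:kappa}
\mu:=\min\Bigl(1,\frac{2a}{d-1}\Bigr),\qquad\kappa:=qb+r\mu ,
\end{equation}
and assume $\kappa>d$.
Suppose that, for some $0<\eta\le\kappa-d$, a randomized algorithm solves $\epsilon$-alignment with probability at least $2/3$ in $\bigO(n^{\kappa-\eta})$ operations.
Then, for every $\eta'<\eta/\kappa$, Max-SAT with $N$ variables and at most $2^{N^{1/4}}$ clauses of any width can be solved with bounded error in time $\bigO(2^{(1-\eta')N})$.

The same holds if the algorithm only estimates the maximum of $\X$ to within $\epsilon\|A\|\|B\|$.
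In particular, under the Max-SAT hypothesis, neither algorithm exists.
\end{thm}

The choice $b=1$ gives the lower bounds in Table~\ref{tab:main}.
For $\epsilon\le\epsilon_*$, the quantity $n^\kappa$ is of order $nW^2$, $n^3W^2$ or $n^3W^3$ in the three problems.
This is the number of poses on an exhaustive grid.

We describe the construction, deduce the theorem from two lemmas, and then prove the lemmas.
Throughout, $N$ is large.
We write $\sat(x)$ for the number of clauses satisfied by $x\in\{0,1\}^N$, and $\opt$ for its maximum.

\subsection{Encoding a formula as a function of the pose}
\label{sec:encode}

\paragraph{A polynomial of low degree.}
Let $t:=\lceil N^{3/4}\rceil$, let $\mathsf T_t$ be the Chebyshev polynomial, and put
\[
\mathsf P(s):=\mathsf T_t\Bigl(\frac{N+1-2s}{N-1}\Bigr)\Big/\,\mathsf T_t\Bigl(\frac{N+1}{N-1}\Bigr).
\]
The denominator is at least $\frac12\bigl(\frac{\sqrt N+1}{\sqrt N-1}\bigr)^t$.
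Hence $\mathsf P(0)=1$, and $|\mathsf P(s)|\le2\exp(-2N^{1/4})$ for $1\le s\le N$.
Let $F(x)$ be the sum over all clauses of $1-\mathsf P(s)$, where $s$ is the number of distinct true literals in the clause.
Then
\begin{equation}
\label{eq:F}
|F(x)-\sat(x)|\le1/10\qquad\text{for all }x\in\{0,1\}^N .
\end{equation}
On $\{0,1\}^N$, the function $F$ is a multilinear polynomial of degree at most $t$, so it has $2^{o(N)}$ monomials.
M\"obius inversion computes its coefficients in time $2^{o(N)}$ and bounds them by $2^t\max|F|=2^{o(N)}$.

\paragraph{Assignments as residues.}
Write a pose as the $q\times(d+1)$ matrix $Z(g):=(\delta\mid\Pi R)$, with columns numbered from $0$.
Call the $q$ entries $\delta_i$ and the $r$ entries $R_{ij}$ with $i<j$ \emph{free}.
All of them occur in $Z(g)$, since $q\ge d-1$.

Split the variables into $\lceil N/h\rceil$ blocks of size at most $h:=\lceil2\log_2N\rceil$.
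Give each block its own prime between $2^h$ and $2^{h+1}$.
Attach each block to a free entry so that, up to rounding, each $\delta_i$ gets a fraction $b/\kappa$ of the blocks and each free $R_{ij}$ gets a fraction $\mu/\kappa$.
These fractions add up to $1$ by \eqref{eq:kappa}.

An integer matrix $z\in\Integer^{q\times(d+1)}$ defines an assignment $x(z)$.
The block with prime $\varpi$, attached to entry $(i,j)$, is read from the lowest binary digits of $z_{ij}\bmod\varpi$.
By the Chinese remainder theorem, every assignment arises from nonnegative free entries with
\begin{equation}
\label{eq:size}
z_{i0}\le2^{bN/\kappa+o(N)},\qquad z_{ij}\le2^{\mu N/\kappa+o(N)}\quad(i<j).
\end{equation}

\paragraph{Probes.}
A point $v$ of the template moving across a plane wave in the image produces the phase $k\cdot g(v)$.
This is a linear form in $Z(g)$ whose coefficient matrix has rank one, and these are the only phases we will use.
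Accordingly, a \emph{probe} is a pair $s=(u,w)$ with $u\in\Integer^q\setminus\{0\}$ and $w=(w_0,\dots,w_d)\in\Integer^{d+1}$, such that $w_0\ge1$ and the point $v:=(w_1,\dots,w_d)/w_0$ has $|v|\le1/8$.
It satisfies
\begin{equation}
\label{eq:probe}
u^TZ(g)\,w=w_0\,u\cdot g(v).
\end{equation}

One probe is enough to read a whole monomial of $F$, because each prime belongs to only one entry.
The monomial involves at most $t$ primes, whose product is $P=2^{o(N)}$.
For each such prime $\varpi$, attached to entry $(i,j)$, require
\[
u\equiv e_i,\qquad w\equiv e_j\pmod\varpi .
\]
These congruences have a solution with $8dP<w_0\le(8d+1)P$ and all other entries of $u$ and $w$ in $[1,P]$.
This solution is a probe, and $u^Tzw\equiv z_{ij}\pmod\varpi$ for each of the primes.
So the value of the monomial at $x(z)$ depends only on $u^Tzw$ modulo $P$.

A discrete Fourier transform of length $P$ now writes the monomial, including its coefficient, as $F_s(u^Tzw)$, where
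\begin{equation}
F_s(y):=\Re\sum_{l=0}^{P-1}c_{s,l}\,\eu^{2\pi\im\nu_{s,l}y},\qquad\nu_{s,l}\in l/P+\Integer .
\end{equation}
We are free to choose the integer parts of the frequencies $\nu_{s,l}$.
We list one probe for each monomial.
We add the \emph{entry probes} $(e_i,e_0)$ and $(e_i,8e_0+e_j)$ for $1\le i\le q$ and $1\le j\le d$, with $F_s:=0$.
Then
\begin{equation}
\label{eq:sumF}
\sum_{s=(u,w)}F_s(u^Tzw)=F(x(z))\qquad\text{for every integer matrix }z .
\end{equation}

\paragraph{Locks.}
To force the argument of $F_s$ toward an integer, we add two large cosines, called \emph{locks}:
\begin{equation}
\Phi_s(y):=F_s(y)+\Lambda\cos(2\pi\nu_sy)+\Lambda\cos(2\pi(\nu_s+1)y),\qquad\nu_s\in\Integer .
\end{equation}
Call $\nu w_0|u|$ the \emph{radius} of a term of frequency $\nu$ belonging to the probe $(u,w)$.
Go through all the terms in turn, treating the two locks of a probe together.
Choose each integer part as small as possible, subject to the radius being at least $1$ and exceeding the previous radius by at least $1$.
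The two locks of a probe are automatically separated, since $w_0|u|\ge1$.
Every step increases the radius by at most $2^{o(N)}$.

There is therefore an integer $S$ with $N\le S\le2^{o(N)}$ that bounds each of the following:
the total number of terms, every radius, every product $\|u\|_1\|w\|_1$, the sum $\sum_{s,l}|c_{s,l}|$, and the sum $\sum_s\sup|F_s'|$.
It does not depend on $\Lambda$ or $n$.
Fix a small constant $\eta_0>0$, let $n$ be the least even integer above $2^{(1+\eta_0)N/\kappa}$, and set
\begin{equation}
\label{eq:params}
\Lambda:=2S^7,\qquad M:=\frac K{4\pi S},\qquad\vartheta:=n^{\mu-1}S^{-28}.
\end{equation}

\paragraph{The target landscape.}
Fix a smooth, efficiently computable cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.
For a probe with point $v$ and direction $\bar u:=u/|u|$, define the envelope
\begin{equation}
E_s(g):=\chi(|g(v)|)\;\chi\bigl(\dist(R^T\bar u,\{\pm\bar u\})/\vartheta\bigr)\in[0,1].
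\end{equation}
It equals $1$ whenever $|\delta|\le1/4$ and $\|R-\mathrm{Id}\|\le\vartheta/2$.

The entries of $R$ that are not free cannot be prescribed, so we will guess the fractional parts of $MZ(g)$.
An \emph{offset} is a $q\times(d+1)$ matrix $\sigma$ with entries in $S^{-11}\Integer\cap[0,1)$.
There are $2^{o(N)}$ offsets.
For each of them define
\begin{equation}
\Psi_\sigma(g):=\sum_sE_s(g)\,\Phi_s(y_s(g)),\qquad y_s(g):=u^T\bigl(MZ(g)-\sigma\bigr)w .
\end{equation}
Let $\Psi_0$ be $2\Lambda$ times the number of probes.
This is the most that the locks can contribute.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For each offset $\sigma$, Lemma~\ref{l:realize} below gives arrays whose landscape is within $1/10$ of $\Psi_\sigma$, with $\epsilon\|A\|\|B\|\le1/10$.
Run the alignment algorithm on them, obtaining a pose $g$.
Round $MZ(g)-\sigma$ to an integer matrix $z$ and compute $\sat(x(z))$.
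Output the largest value found, which cannot exceed $\opt$.

Consider the offset in Lemma~\ref{l:decode}(i) below.
With probability at least $2/3$, the pose returned for it has
\[
\Psi_\sigma(g)\ge\Psi_0+\opt-\tfrac15-\tfrac3{10}.
\]
Lemma~\ref{l:decode}(ii) then gives $\sat(x(z))\ge\opt-7/10$, so $\sat(x(z))=\opt$.

If the algorithm only estimates the maximum, take the median of $\bigO(N)$ runs for each offset.
By the two lemmas, the largest of these medians is within $2/5$ of $\Psi_0+\opt$ with high probability.
This again determines $\opt$.

In both cases the total time is
\[
2^{o(N)}(n^d+n^{\kappa-\eta})=2^{(1+\eta_0)(1-\eta/\kappa)N+o(N)},
\]
which is $\bigO(2^{(1-\eta')N})$ when $\eta_0$ is small enough.
\end{proof}

\subsection{Decoding the best pose}

\begin{lem}
\label{l:decode}
\textup{(i)} There are an offset $\sigma$ and an admissible pose $g$ with $\Psi_\sigma(g)\ge\Psi_0+\opt-1/5$.

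\textup{(ii)} Let $\sigma$ be any offset and $g$ any pose with $\Psi_\sigma(g)\ge\Psi_0-1$.
Then $MZ(g)-\sigma$ is entrywise within $9S^{-3}$ of an integer matrix $z$, and $\Psi_\sigma(g)\le\Psi_0+\sat(x(z))+1/5$.
\end{lem}

\begin{proof}
(i) Encode an optimal assignment by free entries $z_{ij}$ that satisfy \eqref{eq:size}.
Put $\delta_i:=z_{i0}/M$.
Since $M=n^{1-o(1)}$ and $b>0$,
\[
|\delta|\le n^{b/(1+\eta_0)-1+o(1)}\le\min(D,1/4).
\]
Likewise, for $i<j$, we have $z_{ij}/M\le n^{\mu/(1+\eta_0)-1+o(1)}=o(\vartheta)$.
The map $R\mapsto(R_{ij})_{i<j}$ is a local diffeomorphism at the identity of $\SO(d)$, because the tangent space there consists of the skew-symmetric matrices.
So there is a rotation with $R_{ij}=z_{ij}/M$ for $i<j$ and $\|R-\mathrm{Id}\|\le\vartheta/2$.
The pose $g=(\delta,R)$ is admissible, and all its envelopes equal $1$.

Let the remaining entries of $z$ be the integer parts of the corresponding entries of $MZ(g)$.
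Choose $\sigma$ entrywise within $S^{-11}$ of $MZ(g)-z$.
Then $|y_s(g)-u^Tzw|\le S^{-10}$ for every probe.
Also $\sum_s\sup|\Phi_s'|\le S+2\pi\Lambda S^2\le13S^9$.
Every lock equals $\Lambda$ at integer arguments, so \eqref{eq:sumF} gives
\[
\Psi_\sigma(g)\ge\Psi_0+F(x(z))-13/S .
\]
The claim follows from \eqref{eq:F}.

(ii) The terms $E_sF_s$ contribute at most $S$ in total.
So the locks fall short of $\Psi_0$ by at most $S+1\le\Lambda S^{-6}$.
Each lock contributes at most $\Lambda$, so each one contributes at least $\Lambda(1-S^{-6})$.
It follows that every envelope, and every cosine in a lock, is at least $1-S^{-6}$.

Since $1-\cos2\pi y\ge8\dist(y,\Integer)^2$, both $\nu_sy_s$ and $(\nu_s+1)y_s$ are within $S^{-3}/2$ of integers.
Their difference $y_s$ is then within $S^{-3}$ of an integer.
For the entry probes, $y_s$ is entry $(i,0)$ of $MZ(g)-\sigma$, or eight times that entry plus entry $(i,j)$.
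This proves the first assertion.

Consequently $|y_s(g)-u^Tzw|\le9S^{-2}$ for every probe.
By \eqref{eq:sumF},
\[
\Bigl|\sum_sE_s(g)F_s(y_s(g))-F(x(z))\Bigr|\le S\cdot S^{-6}+S\cdot9S^{-2}\le1/10 .
\]
The locks contribute at most $\Psi_0$, and \eqref{eq:F} completes the proof.
\end{proof}

\subsection{Realizing the landscape with pixel arrays}

It remains to produce $\Psi_\sigma$ as an inner product.
The image will be a sum of plane waves.
The template will be a sum of points, each filtered to two small caps on a thin frequency shell.
Rotations preserve the shells, so different terms do not interact.

\begin{lem}
\label{l:realize}
For each offset $\sigma$ one can compute, in $2^{o(N)}n^d$ operations, arrays $A$ and $B$ such that $|\X-\Psi_\sigma|\le1/10$ at every pose and $\epsilon\|A\|\|B\|\le1/10$.
\end{lem}

\begin{proof}
Number the terms of all the $\Phi_s$ by $m=1,\dots,T$, where $T\le S$.
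By \eqref{eq:probe},
\[
\Psi_\sigma(g)=\sum_mE_m(g)\,\Re\bigl(c_m\eu^{\im k_m\cdot g(v_m)}\bigr),\qquad\sum_m|c_m|\le3S^8 .
\]
Here a term of frequency $\nu$ from the probe $(u,w)$ has $k_m=2\pi M\nu w_0u$.
It inherits $v_m$, $\bar u_m$ and $E_m$ from its probe, and $\sigma$ affects only the argument of $c_m$.
The lengths $|k_m|$ lie in $[M,K/2]$ and differ pairwise by at least $M$.

Put $\lambda:=S^{10}$.
Since $\vartheta M=n^{\mu-o(1)}$, we have $\lambda\le\vartheta M/2$.
Define multipliers on $\Real^d$ by
\[
\varphi_m(k):=\chi\Bigl(\frac{\bigl||k|-|k_m|\bigr|}{\lambda}\Bigr)\,
\chi\Bigl(\frac{\dist(k/|k|,\{\pm\bar u_m\})}{\vartheta}\Bigr).
\]
They are even, and no two are nonzero at the same point.
Each has Lipschitz constant $\bigO(1/\lambda)$, because $|k|\ge M/2$ on its support.
With the window $G(x):=\chi(|x|)$, define the real functions
\begin{align}
A(x)&:=2^{-d}G(x)\sum_m\sum_{j\in\Integer^d}\varphi_m(\pi j)\,\eu^{\im\pi j\cdot(x-v_m)},\label{eq:A}\\
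B(y)&:=G(y)\,\Re\sum_mc_m\eu^{\im k_m\cdot y}.\label{eq:B}
\end{align}
The arrays are their samples on the pixel grids.
One FFT for $A$, and direct summation for $B$, compute them within the stated cost.

\emph{Sampling error.}
All plane waves in \eqref{eq:A} and \eqref{eq:B} have frequency at most $3K/4$, and their coefficients have total size at most $n^C$.
Since $\hat G$ decays faster than any power, the continuous Fourier transforms of $A$ and $B$ are $\bigO(|k|^{-C'})$ for $|k|\ge K$, for every fixed $C'$.
By Poisson summation, the discrete transforms are the $2K$-periodizations of the continuous ones.
So the two kinds of transform agree on $\Omega_K$ up to a negligible error.
Fourier inversion then shows that $\X(g)$ differs negligibly from $\int A(x)B(g(x))\,dx$.

\emph{The continuous integral.}
Fix $g$ and $m$, and let $\psi(x):=G(x)G(g(x))\eu^{\im k_m\cdot g(x)}$.
This function is smooth and supported in $[-1,1]^d$.
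The derivatives of $G(x)G(g(x))$ are bounded uniformly in $g$, so
\[
\psi_j:=2^{-d}\int\psi(x)\eu^{-\im\pi j\cdot x}dx=\bigO\bigl((1+|\pi j-R^Tk_m|)^{-d-2}\bigr).
\]
Integrate term $m'$ of \eqref{eq:A} against $G(g(x))\eu^{\im k_m\cdot g(x)}$, and replace $j$ by $-j$.
The result is
\[
\sum_j\varphi_{m'}(\pi j)\,\psi_j\,\eu^{\im\pi j\cdot v_{m'}}
=\varphi_{m'}(R^Tk_m)\,\psi(v_{m'})+\bigO(1/\lambda).
\]
Here we used the Lipschitz bound to replace $\varphi_{m'}(\pi j)$ by $\varphi_{m'}(R^Tk_m)$, and then summed the Fourier series of $\psi$.

Since $|R^Tk_m|=|k_m|$, the main term vanishes for $m'\ne m$.
For $m'=m$ it equals $E_m(g)\eu^{\im k_m\cdot g(v_m)}$, because $G(v_m)=1$.
Multiply by $c_m$, take real parts, and sum over $m$ and $m'$.
This gives
\[
\X(g)=\Psi_\sigma(g)+\bigO(S^9/\lambda)=\Psi_\sigma(g)+\bigO(1/S).
\]

\emph{Norms.}
The bound on $\sum_m|c_m|$ gives $\|B\|=\bigO(S^8)$.
Each $\varphi_m$ is nonzero at $\bigO(\lambda(\vartheta n)^{d-1})$ of the points $\pi j$, and all of these have $|j|_\infty<n/2$.
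The discrete Parseval identity and $|G|\le1$ give $\|A\|^2=\bigO(S^{11}(\vartheta n)^{d-1})$.
By \eqref{eq:kappa} and \eqref{eq:params}, $(\vartheta n)^{(d-1)/2}\le n^aS^{-14}$.
Hence $\epsilon\|A\|\|B\|=\bigO(S^{-1/2})$.
Rounding the pixel values to $\bigO(\log n)$ bits affects none of these bounds.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Images dominated by white noise}

The hard instances above concentrate both arrays on the same few frequency shells.
Noisy data do not look like this, and the algorithm can take advantage of the difference.
The relevant quantity is the overlap of the radial power spectra, which also appears in the error bound of \cite{FTK}.

\begin{cor}
\label{c:noise}
Let $A$ be arbitrary.
Let $B=B_0+B_1$, where $B_0$ is arbitrary and the pixels of $B_1$ in $\Omega_1$ are independent, identically distributed centered Gaussians.
Put $\varrho:=\|B_0\|/\|B\|$.
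With probability at least $1-2/n$, $\epsilon$-alignment can be solved in
\[
\softO\bigl(n^d+n^{p-d+1}(\varrho^2+1/n)/\epsilon^2\bigr)
\]
operations, without knowledge of $\varrho$.
\end{cor}

\begin{proof}
A pair $(j,j')$ can vote only if $\bigl||j|-|j'|\bigr|\le C_1$.
Let $\rho$ be the probability of this event under $\alpha_j\beta_{j'}$.
After sorting the indices by length and forming cumulative sums, we can compute $\rho$ and sample from the conditional distribution.
In Lemma~\ref{l:vote}, use $\lceil\rho m_\ell\rceil$ conditional samples.
Each $V_I$ still has mean at least $m_\ell\omega_I$, so the budgets remain valid.
Since $r\le d$, the total cost becomes $\softO(n^d+\rho\,n^{p-d+1}/\epsilon^2)$.

It remains to show that $\rho=\softO(\varrho^2+1/n)$, and for this we may assume $\varrho\le1$.
By Gaussian tail bounds, except with negligible probability, every coefficient of $B_1$ used in \eqref{eq:majorant} has squared modulus $\softO(n^{-q})\|B_1\|^2$.
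Also $\|B_1\|\le2\|B\|$.
Hence $\beta_{j'}$ is at most $\softO(n^{-q})$ plus a contribution from $B_0$ whose sum over $j'$ is $\bigO(\varrho^2)$.
A shell of constant thickness contains $\bigO(n^{q-1})$ of the indices $j'$, and the bound on $\rho$ follows.
\end{proof}

For two images, take $\epsilon$ to be a fixed fraction of $\varrho$, the height of the true correlation peak when $B_0$ is a moved copy of $A$.
The cost is then $\softO(n^2+n/\varrho^2)$.
It is nearly linear, for every template, as long as the signal carries at least a fraction $1/n$ of the energy of the image.

\subsection{Many images and templates}

The comparison in \cite{FTK} concerns $N_I$ images and $N_I$ templates, so that work done on a single array is amortized.
The lower bound survives amortization, and it then applies to small ranges of shifts as well.

\begin{cor}
Let $a$, $b$, $D$, $\epsilon$ and $\kappa$ be as in Theorem~\ref{t:lower}, without the condition $\kappa>d$.
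Let $N_I=\lceil n^\gamma\rceil$ for a fixed $\gamma>\max(0,d-\kappa)$.
Under the Max-SAT hypothesis, no bounded-error algorithm solves $\epsilon$-alignment for all $N_I^2$ pairs in $\bigO(N_I^2\,n^{\kappa-\eta})$ operations with $\eta>0$.
\end{cor}

\begin{proof}
Put $\kappa':=\kappa+2\gamma$, and let $n$ be the least even integer above $2^{(1+\eta_0)N/\kappa'}$.
Use $\lfloor\gamma N/\kappa'\rfloor$ variables to index the templates, and as many again to index the images.
Repeat arrays as needed to reach $N_I$.
Encode the other $\kappa N/\kappa'+\bigO(1)$ variables in the pose as before.

Each monomial of $F$ is a product of a template factor, an image factor and a pose factor.
Build its probe from the pose factor.
For the terms of its $F_s$, multiply $\varphi_m$ in \eqref{eq:A} by the template factor and $c_m$ in \eqref{eq:B} by the image factor.
Both factors are $0$ or $1$, and the locks are unchanged.
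Lemmas~\ref{l:decode} and~\ref{l:realize} then hold for each pair, with the index variables fixed accordingly.
So aligning all pairs, for all offsets, finds $\opt$.

The total time is $2^{o(N)}(n^{\gamma+d}+n^{2\gamma}+n^{\kappa'-\eta})$.
All three exponents are below $\kappa'$, so a small $\eta_0$ contradicts the hypothesis.
\end{proof}

\subsection{Bayesian marginalization}

Likelihood-based methods \cite{Scheres} use integrals of the form $\mathcal I=\int\exp(\X(g)/\Theta)\,dg$, where $\Theta$ represents the noise variance.
Take $dg$ to be the uniform probability measure on admissible poses.
The normalized landscape has Lipschitz constant at most $n^C$.
So it is within $\epsilon/2$ of its maximum on a set of measure at least $n^{-C'}$, and
\[
\max\X-\tfrac12\epsilon\|A\|\|B\|-C'\Theta\log n\ \le\ \Theta\log\mathcal I\ \le\ \max\X .
\]
For $\Theta=\epsilon\|A\|\|B\|/(4C'\log n)$, knowing $\mathcal I$ to within a factor of two gives $\max\X$ to within $\epsilon\|A\|\|B\|$.
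Theorem~\ref{t:lower} therefore also applies to the computation of $\mathcal I$ at this value of $\Theta$.

\section{Conclusion}
\label{sec:conc}

Globally optimal rigid alignment to accuracy $\epsilon$ does not require an exhaustive search when $\epsilon$ is polynomially larger than $\epsilon_*=n^{-(d-1)/2}$.
Sparse recovery of the landscape saves a factor $(\epsilon/\epsilon_*)^2$, up to logarithms.
Under the Max-SAT hypothesis, and for unrestricted shifts, no power of $n$ can be saved once $\epsilon\le\epsilon_*$.
For two images the upper and lower exponents agree at every accuracy $n^{-a}$.

For the two problems involving volumes, a gap remains above the threshold.
We do not know whether volumes can be aligned in $\softO(n^3/\epsilon^3)$ operations throughout that range.
Our results are also asymptotic.
We have not implemented the algorithm or tried to reduce its logarithmic factors, and we make no claim about its speed at present cryo-EM image sizes.

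\end{document}
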